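\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{principle}{Principle}
\newtheorem{example}{Example}

\newcommand{\cf}{\mathsf{cf}}
\newcommand{\na}{\mathsf{na}}
\newcommand{\adm}{\mathsf{adm}}
\newcommand{\co}{\mathsf{co}}
\newcommand{\pr}{\mathsf{pr}}
\newcommand{\gr}{\mathsf{gr}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\stb}{\mathsf{stb}}
\newcommand{\sst}{\mathsf{sst}}
\newcommand{\ud}{\mathsf{ud}}
\newcommand{\vac}{\mathrm{vac}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{Nesting Vacuous Reducts over Nine Classical Argumentation Semantics Yields Exactly Ten Directional Semantics}
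\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The vacuous reduct semantics $\vac_\sigma(\tau)$ keeps the $\sigma$-extensions whose reduct has no non-empty $\tau$-extension. Blümel and Thimm gave a sufficient condition for it to be directional. We give necessary and sufficient conditions, with any of nine classical semantics as $\sigma$ and with arbitrary $\tau$. We then close these nine semantics under the construction, in both positions and to any finite depth. The resulting class is infinite, but we prove that exactly ten of its members are directional, and we give a syntactic test that recognises them. Within this class we also characterise twelve further principles, four of them only for nestings that avoid naive semantics. It follows that undisputed semantics is the least directional member that violates admissibility, and that seven of the principles it violates are violated by every non-admissible member satisfying existence and reinstatement.
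\end{abstract}

\section{Introduction}

An abstract argumentation framework (AF) \cite{Dung} records a set of arguments and the attacks between them. An extension-based semantics selects the sets of arguments that can be accepted together. We call nine such semantics \emph{classical}: conflict-free, naive, admissible, complete, preferred, grounded, ideal, stable and semi-stable semantics.

Thimm \cite{Thimm} proposed a way to build a new semantics $\vac_\sigma(\tau)$ from a \emph{base condition} $\sigma$ and a \emph{vacuity condition} $\tau$. A $\sigma$-extension is kept if $\tau$ accepts nothing in its reduct \cite{BBU1}, the part of the AF that it leaves undecided. The leading example is the undisputed semantics, which has conflict-freeness as its base condition and admissibility as its vacuity condition. The construction can be nested. Blümel and Thimm \cite{BT23} showed that nesting reaches every level of the polynomial hierarchy and yields the weakly preferred semantics as a fixed point.

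Semantics are commonly compared by the principles they satisfy \cite{BG,TV}. In \cite{BT24}, Blümel and Thimm tabulate the combinations of two classical semantics and study which principles $\vac_\sigma(\tau)$ inherits. They prove that it is directional if $\sigma$ and $\tau$ are directional, $\sigma$ satisfies modularization, and $\tau\subseteq\sigma$. This condition is not necessary. It also excludes the conflict-free base, which violates modularization, so undisputed semantics needs an argument of its own. Hence it does not tell us which directional semantics the construction can produce.

This paper makes three contributions.
\begin{itemize}
\item We prove a criterion for directionality that contains the one of \cite{BT24} and assumes nothing about $\tau$. For every classical base we obtain a necessary and sufficient condition (Theorem~\ref{thm:crit} and Corollary~\ref{cor:bases}).
\item We prove that exactly ten of the infinitely many finite nestings of classical semantics are directional. Whether an expression denotes one of them can be read off its top three levels (Theorem~\ref{thm:ten}).
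\item We characterise the other twelve principles of \cite{BT24} for these nestings, four of them only when naive semantics is not used (Theorem~\ref{thm:all}). This gives a characterisation of undisputed semantics within the class (Corollary~\ref{cor:ud}).
\end{itemize}

After fixing notation in Section~\ref{sec:prelim}, we study the structure of nested semantics in Section~\ref{sec:nest} and their principles in Section~\ref{sec:princ}. Related work and open points follow in Sections~\ref{sec:disc} and~\ref{sec:conc}. Proofs not given in the text are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}
An \emph{AF} is a pair $F=(A,R)$, where $A$ is a finite subset of a fixed countably infinite set and $R\subseteq A\times A$. We write $a\to b$ for $(a,b)\in R$, and $O$ for the empty AF. For $E\subseteq A$, let $E^+$ be the set of arguments attacked by a member of $E$. The \emph{restriction} $F|_U$ is the AF induced on $A\cap U$. The \emph{reduct} of $F$ by $E$ is $F^E=F|_{A\setminus(E\cup E^+)}$.
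\end{definition}

A set $U\subseteq A$ is \emph{unattacked} if no argument outside $U$ attacks it. We then call $F|_U$ an \emph{unattacked part} of $F$. If $D$ consists of arguments of $F^E$ and $U$ is unattacked, then
\begin{equation}\label{eq:red}
(F^E)^D=F^{E\cup D}\qquad\text{and}\qquad (F|_U)^{E\cap U}=F^E|_U,
\end{equation}
and $F^E|_U$ is an unattacked part of $F^E$.

A \emph{semantics} $\sigma$ assigns to each AF $F=(A,R)$ a set $\sigma(F)\subseteq 2^A$ of \emph{extensions}. Equality and inclusion of semantics are meant for all AFs. A set is \emph{conflict-free} ($\cf$) if it contains no attack, and \emph{naive} ($\na$) if it is maximal conflict-free. A set $E$ \emph{defends} $a$ if all attackers of $a$ lie in $E^+$. A conflict-free set is \emph{admissible} ($\adm$) if it defends its members, and \emph{complete} ($\co$) if it defends exactly its members. The \emph{preferred} extensions ($\pr$) are the maximal admissible sets. The \emph{grounded} extension ($\gr$) is the least complete set. The \emph{ideal} extension ($\id$) is the largest admissible set contained in all preferred extensions. A preferred extension $E$ is \emph{semi-stable} ($\sst$) if $E\cup E^+$ is maximal among the preferred extensions, and \emph{stable} ($\stb$) if $E\cup E^+=A$. The ideal extension contains the grounded one, and semi-stable extensions always exist \cite{BCG}.

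\begin{definition}[\cite{Thimm,BT23}]
An AF $F$ is \emph{$\tau$-vacuous} if $\tau(F)\subseteq\{\emptyset\}$. Let $V(\tau)$ be the class of these AFs, and put
\[\vac_\sigma(\tau)(F)=\{E\in\sigma(F)\mid F^E\in V(\tau)\}.\]
The \emph{undisputed semantics} is $\ud=\vac_\cf(\adm)$.
\end{definition}

We use the following known facts.
\begin{itemize}
\item[(F1)] If $E\in\adm(F)$, then the admissible (complete, preferred) supersets of $E$ are the sets $E\cup D$ with $D$ admissible (complete, preferred) in $F^E$; see \cite{BBU2}. Consequently, if $E$ lies in the ideal extension $I$ of $F$, then the ideal extension of $F^E$ is $I\setminus E$.
\item[(F2)] $\vac_\adm(\gr)=\co$ and $\vac_\adm(\adm)=\pr$ \cite{BBU2,BT24}.
\item[(F3)] For $\sigma\in\{\cf,\adm,\co,\pr,\gr,\id\}$ and unattacked $U$ we have $\sigma(F|_U)=\{E\cap U\mid E\in\sigma(F)\}$. This fails in general for $\sst$ \cite{BG,TV}.
\item[(F4)] The \emph{weakly preferred semantics} $\pr^w$ selects the maximal weakly admissible sets, and every admissible set is weakly admissible \cite{BBU1}. So $\pr^w(F)$ is a non-empty antichain and $V(\pr^w)\subseteq V(\adm)$. Moreover $\pr^w=\vac_\cf(\pr^w)$ \cite{BT23}.
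\end{itemize}

\section{Nested instantiations of vacuous reduct semantics}\label{sec:nest}

Refining a base condition several times amounts to imposing several vacuity conditions at once. This gives a normal form for all nestings.

\begin{definition}
A \emph{term} is an expression $t=\sigma[t_1,\dots,t_m]$ with $m\ge0$, where the \emph{head} $\sigma$ is a classical semantics and the \emph{guards} $t_j$ are terms. An AF \emph{passes} $t$ if it is $t_j$-vacuous for all $j$. Let $P(t)$ be the class of these AFs. The term denotes the semantics
\[t(F)=\{E\in\sigma(F)\mid F^E\in P(t)\}.\]
A semantics is \emph{nested} if some term denotes it. The \emph{depth} of $t$ is $1$ if $m=0$, and otherwise one more than the largest depth of a guard.
\end{definition}

We write $\sigma$ for $\sigma[\,]$, and equations between terms refer to the denoted semantics. Since $\vac_{\sigma[t_1,\dots,t_m]}(u)=\sigma[t_1,\dots,t_m,u]$, the nested semantics form the closure of the classical ones under $\vac$ in both positions. Also, $t=\vac_\sigma(\tau)$ for $\tau(F)=\bigcup_jt_j(F)$, and then $V(\tau)=P(t)$. Terms do not distinguish isomorphic AFs, so we use disjoint copies freely and write $\sqcup$ for disjoint union.

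The \emph{rank} of a term depends on its head. It is $1$ for $\gr$; $2$ for $\id$; $3$ for $\adm,\co,\pr,\sst,\stb$; and $4$ for $\cf,\na$. Let $V_0$ be the class of all AFs, and put $V_1=V(\gr)$, $V_2=V(\id)$ and $V_3=V(\adm)$. Then $V_0\supseteq V_1\supseteq V_2\supseteq V_3$. An AF is \emph{dead} if all its arguments attack themselves; in particular $O$ is dead.

\begin{example}
The following AFs separate the four ranks.
\begin{align*}
X_0&=(\{a\},\emptyset), & X_1&=(\{a,s\},\{(a,s),(s,a),(s,s)\}),\\
X_2&=(\{a,b\},\{(a,b),(b,a)\}), & X_3&=(\{a,s\},\{(s,a),(s,s)\}).
\end{align*}
The set $\{a\}$ is grounded in $X_0$, ideal but not grounded in $X_1$, stable but not ideal in $X_2$, and naive but not admissible in $X_3$. We also use the directed $3$-cycle $C$. Each naive set of $C$ has a copy of $X_0$ as its reduct.
\end{example}

\begin{lemma}\label{lem:basic}
Let $t$ be a term with head $\sigma$ and rank $r$.
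\begin{enumerate}
\item Every $\sigma$-extension with a dead reduct is a $t$-extension.
\item $X_j\in V(t)$ iff $r\le j$.
\item If $r\le3$, then $V_r\subseteq V(t)$.
\item If $F\in V(t)$ and $E\in\pr(F)$, then $F^E\in V(t)$.
\end{enumerate}
\end{lemma}

\subsection{Admissibility-based semantics as head}

Call a term \emph{tame} if its rank is at most $3$, its head is not $\stb$, and none of its guards has a larger rank than the term itself.

\begin{proposition}\label{prop:tame}
Let $t$ have rank $r\le 3$, and let $(\rho_1,\rho_2,\rho_3)=(\gr,\id,\sst)$.
\begin{enumerate}
\item If $t$ is tame, then $\rho_r\subseteq t$ and $V(t)=V_r$.
\item Otherwise $t(X_r)=\emptyset$, and $X_{r-1}\sqcup X_r$ is a $t$-vacuous member of $V_{r-1}\setminus V_r$.
\end{enumerate}
\end{proposition}

\subsection{Conflict-free and naive semantics as head}

By recursion on depth, call a term \emph{wide} if it has rank $4$ and none of its guards is wide. Thus $\cf$ and $\cf[\adm]$ are wide, while $\cf[\cf]$ is not. A term is \emph{$\na$-free} if $\na$ occurs nowhere in it, and \emph{pure} if only $\cf$ and $\na$ occur in it. The next result extends the approximation of $\pr^w$ in \cite{BT23} to mixed nestings.

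\begin{proposition}\label{prop:weak}
Let $t$ be $\na$-free with head $\cf$. If $t$ is wide, then $\pr^w\subseteq t$. Otherwise $t\subseteq\pr^w$.
\end{proposition}

A term of depth $d$ looks at most $d$ reducts ahead, so we need AFs that keep a property for many steps. For a class $\cC$ of AFs, let $\cC^{(0)}=\cC$. Let $\cC^{(k+1)}$ consist of the $F\in\cC$ with $F^E\in\cC^{(k)}$ for all non-empty $E\in\cf(F)$. Then $\cC^{(k+1)}\subseteq\cC^{(k)}$, so this condition also holds for $E=\emptyset$. Let $\cL$ be the class of AFs that are not dead.

Let $K\Rightarrow L$ be $K\sqcup L$ together with all attacks from $K$ to $L$. Let $\Delta(K)$ consist of three copies $K_0,K_1,K_2$ of $K$, together with all attacks from $K_i$ to $K_{i+1}$, indices taken modulo $3$.

\begin{lemma}\label{lem:robust}~
\begin{enumerate}
\item If $\cC$ is closed under $K\mapsto K\sqcup L$ and $K\mapsto(K\Rightarrow L)$ for all $L$, then so is each $\cC^{(k)}$. This applies to $\cL$.
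\item $\Delta(K)\in V_3$, and every reduct of $\Delta(K)$ by a non-empty conflict-free set has the form $K\Rightarrow L$.
\item If $K\in\cL^{(k)}$, then $\Delta(K)\in\cL^{(k+1)}$.
\end{enumerate}
\end{lemma}

A \emph{tournament} is an AF with no self-attacks and exactly one attack between any two distinct arguments. Applying $\Delta$ repeatedly to $X_0$ gives tournaments in every $\cL^{(k)}$.

\begin{proposition}\label{prop:long}
Let $t$ have head $\sigma$ and depth at most $d$, and let $F\in\cL^{(d)}$. Suppose that $F$ is a tournament or $t$ is pure. If $t$ is wide, then $t(F)=\sigma(F)\not\subseteq\{\emptyset\}$. If $t$ is not wide, then $F\in V(t)$, and $t(F)=\emptyset$ when $t$ has rank $4$.
\end{proposition}

\begin{corollary}\label{cor:inf}
There are infinitely many nested semantics.
\end{corollary}

\subsection{Arbitrary semantics as head}

We now construct AFs on which the vacuity of a term depends on just three bits.

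\begin{definition}
The \emph{profile} $\pi(F)\subseteq\{1,2,3\}$ contains $1$ iff the grounded extension of $F$ is non-empty, $2$ iff the ideal extension differs from the grounded one, and $3$ iff the ideal extension is not preferred.
\end{definition}

Thus $F\in V_r$ iff $\pi(F)$ has no element $j\le r$. We have $\pi(X_{j-1})=\{j\}$ for $j\in\{1,2,3\}$, and $\pi(X_3)=\pi(O)=\emptyset$.

\begin{lemma}\label{lem:profile}~
\begin{enumerate}
\item $\pi(F\sqcup H)=\pi(F)\cup\pi(H)$. In particular, $B_q=\bigsqcup_{j\in q}X_{j-1}$ has profile $q$.
\item If $U$ is unattacked, then $\pi(F|_U)\subseteq\pi(F)$. Equality holds if all admissible sets of $F$ lie in $U$.
\item The reducts of $F$ by the grounded, the ideal and a preferred extension have profiles $\pi(F)\setminus\{1\}$, $\pi(F)\cap\{3\}$ and $\emptyset$, respectively.
\end{enumerate}
\end{lemma}

\begin{definition}
An AF $F$ is \emph{flexible} if it has no stable extension and, for every $q\subseteq\{1,2,3\}$, has a non-empty naive set $N$ with $\pi(F^N)=q$. Let $\cF$ be the class of flexible AFs.
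\end{definition}

\begin{proposition}\label{prop:blind}
Let $t$ have depth at most $d$, and let $F,F'\in\cF^{(d)}$ have the same profile. Then $F\in V(t)$ iff $F'\in V(t)$.
\end{proposition}

Every AF can be made flexible for any number of steps without being attacked and without a change of profile.

\begin{proposition}\label{prop:embed}
For every AF $G$ and every $k\ge 0$ there is an $F\in\cF^{(k)}$ such that $G$ is an unattacked part of $F$ and $\pi(F)=\pi(G)$.
\end{proposition}

\section{Principle-based Analysis}\label{sec:princ}

The principles below stem from \cite{BG,TV,BBU2,BU}, and we use them in the form given in \cite{BT24}. Each condition is required for all AFs $F=(A,R)$. We first treat a single application of $\vac$ with an arbitrary vacuity condition.

\begin{principle}[Existence]
$\sigma(F)\ne\emptyset$.
\end{principle}

\begin{principle}[Modularization]
If $E\in\sigma(F)$ and $D\in\sigma(F^E)$, then $E\cup D\in\sigma(F)$.
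\end{principle}

The existence criterion of \cite{BT24} asks for $\tau\subseteq\sigma$. Only the vacuous AFs matter.

\begin{proposition}\label{prop:exist}
Let $\sigma$ satisfy modularization. Then $\vac_\sigma(\tau)$ satisfies existence iff $\sigma$ does and $V(\sigma)\subseteq V(\tau)$.
\end{proposition}

\begin{principle}[Directionality]
$\sigma(F|_U)=\{E\cap U\mid E\in\sigma(F)\}$ for all unattacked $U$.
\end{principle}

A \emph{$\sigma$-reduct} is an AF $F^E$ with $E\in\sigma(F)$. Call $\sigma$ \emph{stationary} if $\emptyset\in\sigma(G)$ for every $\sigma$-reduct $G$. By (F1)--(F3), the semantics $\adm,\co,\pr,\gr,\id$ are stationary and satisfy directionality and modularization. For an AF $G$ and an unattacked set $U$ of $G$, consider the following conditions.
\begin{itemize}
\item[(D1)] If $G\in V(\tau)$, then $G|_U\in V(\tau)$.
\item[(D2)] If $G|_U\in V(\tau)$ and $G\notin V(\tau)$, then $G$ has a non-empty $\sigma$-extension disjoint from $U$.
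\item[(D3)] If $G|_U\in V(\tau)$, then $G^D\in V(\tau)$ for some $D\in\cf(G)$ disjoint from $U$.
\end{itemize}

\begin{theorem}\label{thm:crit}
Let $\tau$ be any semantics.
\begin{enumerate}
\item Let $\sigma$ satisfy directionality and modularization. If (D1) and (D2) hold for all $\sigma$-reducts $G$ and all unattacked $U$, then $\vac_\sigma(\tau)$ is directional. If $\sigma$ is stationary, the converse holds too.
\item $\vac_\cf(\tau)$ is directional iff (D1) and (D3) hold for all AFs $G$ and all unattacked $U$.
\item If $\vac_\adm(\tau)$ is directional, then so is $\vac_\cf(\tau)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\nu=\vac_\sigma(\tau)$, with $\sigma=\cf$ in item 2.

\emph{Sufficiency.} Let $U$ be unattacked in $F$. If $E\in\nu(F)$, then $E\cap U\in\sigma(F|_U)$. Its reduct is $F^E|_U$ by \eqref{eq:red}, and this is $\tau$-vacuous by (D1). So $E\cap U\in\nu(F|_U)$.

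Now let $E_0\in\nu(F|_U)$. For item 1, choose $E$ maximal among the $\sigma$-extensions of $F$ with $E\cap U=E_0$. Such extensions exist because $\sigma$ is directional. By \eqref{eq:red}, $F^E|_U\in V(\tau)$. By modularization and maximality, $F^E$ has no non-empty $\sigma$-extension disjoint from $U$. So (D2) gives $F^E\in V(\tau)$, that is, $E\in\nu(F)$.

For item 2, apply (D3) to $F^{E_0}$. This gives $D\in\cf(F^{E_0})$ disjoint from $U$ with $F^{E_0\cup D}\in V(\tau)$. The set $E_0$ does not attack its reduct, and $D$ does not attack $U$. Hence $E_0\cup D$ is a $\nu$-extension of $F$ that meets $U$ in $E_0$.

\emph{Necessity.} Let $\sigma$ be stationary, let $\sigma$ and $\nu$ be directional, and let $G$ be a $\sigma$-reduct. Then $\emptyset$ is a $\sigma$-extension of both $G$ and $G|_U$. Each of these AFs is therefore $\tau$-vacuous iff $\emptyset$ is one of its $\nu$-extensions. Directionality of $\nu$ now gives (D1). If $G|_U\in V(\tau)$, it also gives a set $D\in\sigma(G)$ disjoint from $U$ with $G^D\in V(\tau)$. When $G\notin V(\tau)$, this set is non-empty, which is (D2).

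The semantics $\cf$ and $\adm$ are stationary, and every AF is a reduct for them. For both, the set $D$ just found is conflict-free, which gives (D3). This completes item 2, and item 3 follows from it.
\end{proof}

If $\tau$ is directional and $\tau\subseteq\sigma$, then (D1) is immediate, and any non-empty $\tau$-extension of $G$ witnesses (D2). So item 1 contains the criterion of \cite{BT24}. It also applies where no directional vacuity condition is available.

\begin{example}
Let $\tau$ select the set of all arguments without attackers if there are at least two of them, and $\emptyset$ otherwise. Then (D1) holds. For $\sigma=\adm$, an argument outside $U$ without attackers witnesses (D2). So $\vac_\adm(\tau)$ is directional. Any $\tau'$ with $\vac_\adm(\tau')=\vac_\adm(\tau)$ has $V(\tau')=V(\tau)$, as one sees from the empty extension. This class contains all copies of $X_0$ but not $X_0\sqcup X_0$, so $\tau'$ is not directional.
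\end{example}

The minimal non-empty admissible sets are called \emph{initial} \cite{XC}. The \emph{core} of an AF is its least unattacked part that contains all initial sets.

\begin{corollary}\label{cor:bases}
Let $\tau$ be any semantics.
\begin{enumerate}
\item For $\sigma\in\{\adm,\co\}$, $\vac_\sigma(\tau)$ is directional iff (D1) holds for all $\sigma$-reducts and every $\sigma$-reduct with a $\tau$-vacuous core is $\tau$-vacuous.
\item For $\sigma\in\{\pr,\gr,\id\}$, $\vac_\sigma(\tau)$ is directional iff $V(\sigma)\subseteq V(\tau)$ iff $\vac_\sigma(\tau)=\sigma$.
\item For $\sigma\in\{\stb,\sst,\na\}$, $\vac_\sigma(\tau)$ is never directional.
\end{enumerate}
\end{corollary}

Combining the necessary conditions with flexible AFs gives our main result.

\begin{theorem}\label{thm:ten}
Exactly ten nested semantics are directional:
\[\gr,\quad\id,\quad\adm,\quad\co,\quad\vac_\adm(\id),\quad\pr,\quad\cf,\quad\vac_\cf(\gr),\quad\vac_\cf(\id),\quad\ud.\]
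A term $t=\sigma[t_1,\dots,t_m]$ denotes one of them iff one of the following holds:
\begin{enumerate}
\item $\sigma\in\{\gr,\id,\pr\}$ and $t$ is tame;
\item $\sigma\in\{\cf,\adm\}$, and either $m=0$ or some guard of largest rank is tame;
\item $\sigma=\co$ and the term $\adm[\gr,t_1,\dots,t_m]$ satisfies item 2.
\end{enumerate}
\end{theorem}

\begin{proof}
Corollary~\ref{cor:bases} excludes the heads $\stb$, $\sst$ and $\na$. For the heads $\gr$, $\id$ and $\pr$ it shows that $t$ is directional iff $t=\sigma$ iff $V(\sigma)\subseteq P(t)$. By Lemma~\ref{lem:basic}(3) and Proposition~\ref{prop:tame}(2), this holds iff $t$ is tame. By (F2), $\co[t_1,\dots,t_m]=\adm[\gr,t_1,\dots,t_m]$.

It remains to treat $\sigma\in\{\cf,\adm\}$. Let $d$ be the depth of $t$, let $P=P(t)$, and let $r$ be the largest rank of a guard, with $r=0$ if $m=0$.

($\Rightarrow$) Let $t$ be directional. By Theorem~\ref{thm:crit}(2,3), conditions (D1) and (D3) hold for all AFs, with $P$ in place of $V(\tau)$. We claim that
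\begin{equation}\label{eq:down}
G\in P\ \text{ and }\ \pi(H)\subseteq\pi(G)\quad\text{imply}\quad H\in P.
\end{equation}
By Proposition~\ref{prop:embed}, $G$ is an unattacked part of some $F\in\cF^{(d+1)}$. By (D3) there is a conflict-free set $D$ outside $G$ with $F^D\in P$. Then $F^D\in\cF^{(d)}$, and $G$ is still an unattacked part of $F^D$. By Lemma~\ref{lem:profile}, the profile $q=\pi(F^D)$ contains $\pi(G)$, and so $H\sqcup B_q$ has profile $q$. By Proposition~\ref{prop:embed} again, $H\sqcup B_q$ is an unattacked part of some $F'\in\cF^{(d)}$ with profile $q$. Proposition~\ref{prop:blind}, applied to each guard, gives $F'\in P$. Since $H$ is an unattacked part of $F'$, (D1) gives $H\in P$. This proves \eqref{eq:down}.

We have $O\in P$ and $\pi(X_3)=\emptyset$, so $X_3\in P$. Hence $r\le3$ by Lemma~\ref{lem:basic}(2). If $G\in P$ and $j\in\pi(G)$, then $X_{j-1}\in P$ by \eqref{eq:down}, so $r<j$. Thus $P\subseteq V_r$. Suppose that $m>0$ and no guard of rank $r$ is tame. Then $X_{r-1}\sqcup X_r$ is vacuous for these guards by Proposition~\ref{prop:tame}(2), and for the guards of smaller rank by Lemma~\ref{lem:basic}(3). It therefore lies in $P\setminus V_r$, a contradiction. So item 2 holds.

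($\Leftarrow$) If item 2 holds, then $r\le 3$, and $P=V_r$ by Proposition~\ref{prop:tame}(1) and Lemma~\ref{lem:basic}(3). So $t=\sigma$, or $t=\vac_\sigma(\tau)$ with $\tau\in\{\gr,\id,\adm\}$. These $\tau$ are directional and contained in $\adm$, so $t$ is directional by Theorem~\ref{thm:crit}(1,3).

By (F2), the semantics obtained are those listed. They are pairwise different. The AF $X_3$ separates the last four from the first six, $X_2$ separates $\gr$ and $\id$ from all others, and $X_1$ separates $\gr$ from $\id$. Within each of the two groups of four, $\emptyset$ is an extension exactly on $V_0$, $V_1$, $V_2$ and $V_3$, respectively.
\end{proof}

\begin{example}
The term $\cf[\gr[\id],\id[\gr]]$ is directional, since its guard $\id[\gr]$ has the largest rank and is tame. The term $\cf[\id[\pr]]$ is not directional, although it is built from directional semantics and always has an extension by Proposition~\ref{prop:weak}.
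\end{example}

We turn to the remaining principles. The first group concerns individual extensions.

\begin{principle}
\emph{Conflict-freeness} means $\sigma\subseteq\cf$, and \emph{admissibility} means $\sigma\subseteq\adm$. \emph{Reinstatement} requires each $E\in\sigma(F)$ to contain all arguments it defends. \emph{Meaningless reduct} requires $F^E\in V(\sigma)$ for each $E\in\sigma(F)$.
\end{principle}

The second group compares the extensions of one AF.

\begin{principle}
\emph{Single-status} requires $|\sigma(F)|=1$. \emph{I-maximality} requires $\sigma(F)$ to be an antichain under inclusion. \emph{Abstention} requires that, if one extension contains $a$ and another attacks $a$, then some extension does neither.
\end{principle}

The third group concerns the deletion of arguments.

\begin{principle}
\emph{Context-freeness} requires $E\in\sigma(F|_S)$ whenever $E\in\sigma(F)$ and $E\subseteq S\subseteq A$. \emph{Neglection of self-attackers} requires that deleting all self-attacking arguments leaves $\sigma(F)$ unchanged. The \emph{separation property} requires $\sigma(F)=\sigma(F|_{A\setminus U})$ whenever $U$ is unattacked and $F|_U\in V(\sigma)$.
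\end{principle}

\begin{theorem}\label{thm:all}
A term satisfies a principle in the upper part of Table~\ref{tab} iff it meets the listed condition. For $\na$-free terms, the same holds for the lower part.
\end{theorem}

\begin{table}[ht]
\centering\small
\begin{tabular}{lp{9.3cm}}
\toprule
Principle & Condition on the term $t$\\
\midrule
conflict-freeness & always satisfied\\
admissibility & the rank is at most $3$\\
reinstatement & the head is none of $\cf,\na,\adm$, or $P(t)\subseteq V_1$\\
single-status & $t$ equals $\gr$ or $\id$\\
abstention & the rank is at most $2$; or the head is $\adm$ or $\co$ and all guards have rank at most $2$; or $t$ equals $\cf$ or $\cf[\gr]$\\
context-freeness & $t$ equals $\cf$, $\na$, $\adm$, $\stb$, $\cf[\cf]$, $\adm[\cf]$ or $\gr[\cf]$\\
neglection of self-attackers & $t$ equals a pure term\\
separation property & $t$ equals $\cf$ or $\na$\\
\midrule
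existence & $t$ is tame or wide\\
modularization & $t$ is not wide\\
meaningless reduct & $t\subseteq\rho$ for some $\rho\in\{\gr,\id,\pr,\pr^w\}$\\
I-maximality & $t\subseteq\rho$ for some $\rho\in\{\gr,\id,\pr,\pr^w\}$\\
\bottomrule
\end{tabular}
\caption{Principles of nested semantics. The lower part assumes that $t$ is $\na$-free.}\label{tab}
\end{table}

Blümel and Thimm \cite{BT24} show that undisputed semantics satisfies conflict-freeness, existence, reinstatement and directionality, and violates the other nine principles. Most of these violations cannot be repaired by further nesting. Here naive semantics is allowed.

\begin{corollary}\label{cor:ud}
Undisputed semantics is the $\subseteq$-least nested semantics that is directional and violates admissibility. Moreover, let $t$ be a nested semantics that satisfies existence and reinstatement but not admissibility.
\begin{enumerate}
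\item It violates context-freeness, modularization, meaningless reduct, single-status, I-maximality, neglection of self-attackers and the separation property.
\item It is directional iff it is one of $\ud$, $\vac_\cf(\id)$ and $\vac_\cf(\gr)$.
\item It satisfies abstention iff it is $\vac_\cf(\gr)$.
\end{enumerate}
\end{corollary}

\section{Discussion}\label{sec:disc}

The principle-based method goes back to \cite{BG} and was applied to weak semantics in \cite{BBU2,DRT,BU}. The work closest to ours is \cite{BT24}. The sufficiency arguments in Proposition~\ref{prop:exist} and Theorem~\ref{thm:crit} adapt its idea of enlarging an extension by modularization, and its direct proof for undisputed semantics. The ten semantics of Theorem~\ref{thm:ten} all appear there, as classical semantics or as combinations of two. What we add are the necessary conditions and the proof that no nesting gives an eleventh. Table~\ref{tab} also qualifies a remark of \cite{BT24} that context-freeness requires a redundant vacuity condition: $\cf[\cf]$, $\adm[\cf]$ and $\gr[\cf]$ are context-free proper refinements of their bases.

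Iteration of the construction and its link to weakly preferred semantics are due to \cite{BT23}. By (F4), $\pr^w$ satisfies existence, reinstatement, I-maximality and meaningless reduct, and it violates admissibility on $X_3$. Corollary~\ref{cor:ud} shows that no finite nesting of classical semantics has this combination. Proposition~\ref{prop:blind} is an indistinguishability argument in the style of Ehrenfeucht and Fra\"iss\'e. Our tournaments have a weak form of the Schütte property studied by Erd\H{o}s \cite{Erdos}. For another construction scheme, serialisation, a sufficient condition for directionality is given in \cite{Bengel}.

\section{Conclusion}\label{sec:conc}

For each classical base we determined the vacuity conditions that yield a directional semantics. Among all finite nestings of classical semantics, exactly ten are directional, and each needs at most one application of the construction. We characterised eight further principles for all nestings, and four more for $\na$-free nestings.

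These last four remain open for general terms. The restriction cannot simply be dropped, since $\na[\gr]$ is wide but has no extension on $C$. Several rows of Table~\ref{tab} are semantic conditions, and we have not given a procedure for deciding whether two arbitrary terms are equal. It would also be of interest to admit further starting semantics, such as the recent tenability semantics \cite{ASS}.

\section*{Ethical Statement}

This work is purely theoretical and raises no ethical concerns.

\appendix

\section{Omitted Proofs of Section \ref{sec:nest}}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(1) Extensions of terms are conflict-free, so a dead AF passes every term.

(2) Every non-empty conflict-free set of $X_j$ has a dead reduct. By (1), $X_j\in V(t)$ iff $X_j\in V(\sigma)$. By inspection, this holds iff $r\le j$.

(3) We have $t\subseteq\gr$, $t\subseteq\id$ or $t\subseteq\adm$ for $r=1,2,3$, respectively.

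(4) By (F2), $F^E\in V_3$, which settles the case $r\le3$. Let $r=4$, and suppose $D$ is a non-empty $t$-extension of $F^E$. All attackers of $E$ lie in $E^+$, so $E\cup D$ is conflict-free. If $D$ is naive in $F^E$, then $E\cup D$ is naive in $F$, because no argument of $E^+$ can be added. By \eqref{eq:red}, $E\cup D$ is a non-empty $t$-extension of $F$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tame}]
(1) Each $E\in\rho_r(F)$ is an extension of the head of $t$, and $F^E\in V_r$ by (F1) and (F2). By Lemma~\ref{lem:basic}(3), $F^E$ passes $t$. So $\rho_r\subseteq t$. Such an $E$ always exists, and it is non-empty if $F\notin V_r$. Hence $V(t)\subseteq V_r$. The other inclusion is Lemma~\ref{lem:basic}(3).

(2) By inspection, $X_{r-1}\sqcup X_r\in V_{r-1}\setminus V_r$. For the head $\stb$, note that neither $X_3$ nor $X_2\sqcup X_3$ has a stable extension. For any other head, some guard has rank above $r$, so $X_r$ does not pass $t$ by Lemma~\ref{lem:basic}(2). The only extension of the head in $X_r$ is $\emptyset$, with reduct $X_r$. Every non-empty extension of the head in $X_{r-1}\sqcup X_r$ also has reduct $X_r$. Both claims follow.
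\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
We use induction on depth. Let $t$ be wide, and let $u$ be a guard. If $u$ has rank at most $3$, then $V(\pr^w)\subseteq V_3\subseteq V(u)$. Otherwise $u$ has head $\cf$ and is not wide. Then $u\subseteq\pr^w$ by induction, and again $V(\pr^w)\subseteq V(u)$. So $V(\pr^w)\subseteq P(t)$, and $\pr^w=\vac_\cf(\pr^w)\subseteq t$.

If $t$ is not wide, it has a wide guard $u$. By induction $\pr^w\subseteq u$, so $P(t)\subseteq V(u)\subseteq V(\pr^w)$. Hence $t\subseteq\vac_\cf(\pr^w)=\pr^w$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:robust}]
(1) We use induction on $k$. Let $K\in\cC^{(k+1)}$. A reduct of $K\sqcup L$ by a conflict-free set has the form $K^D\sqcup L'$, with $K^D\in\cC^{(k)}$. A non-empty conflict-free set $D$ of $K\Rightarrow L$ lies in $K$ or in $L$, and its reduct is $K^D$ or $K\Rightarrow L^D$, respectively. All these AFs lie in $\cC^{(k)}$.

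(2) A non-empty conflict-free set $D$ lies in one copy $K_i$. It is attacked by $K_{i-1}$, which it does not attack, so it is not admissible. Its reduct is $K_{i-1}\Rightarrow K_i^D$.

(3) The AF $\Delta(K)$ is not dead, so this follows from (1) and (2).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:long}]
We use induction on $d\ge1$. If $t$ has rank at most $3$, it is not wide and $F$ is a tournament. The reduct $F^{\{v\}}$ consists of the attackers of $v$ and is non-empty. So no singleton is admissible, and $F\in V_3\subseteq V(t)$.

Let $t$ have rank $4$. For each $E\in\cf(F)$, the reduct $F^E$ lies in $\cL^{(d-1)}$ and is a tournament if $F$ is. By induction it passes $t$ iff no guard is wide; for $d=1$ there are no guards. So $t(F)=\sigma(F)$ if $t$ is wide, and $t(F)=\emptyset$ otherwise. Since $F$ is not dead, it has a non-empty naive set.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inf}]
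Consider the iteration $s_0=\cf$, $s_{n+1}=\cf[s_n]$ from \cite{BT23}. The reduct by a non-empty set has fewer arguments than the AF. So, by (F4) and induction, $V(s_n)$ and $V(\pr^w)$ agree on AFs with at most $n$ arguments. Suppose that one semantics occurs infinitely often among the $s_n$. Then $V(s_n)=V(\pr^w)$ for some $n$, and hence $s_{n+1}=s_{n+2}=\pr^w$. But exactly one of these two terms is wide, so Proposition~\ref{prop:long} separates them.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
(1) The grounded, ideal and preferred extensions of a disjoint union are the unions of those of its two parts.

(2) By (F3), the grounded, ideal and preferred extensions of $F|_U$ are the intersections of those of $F$ with $U$. So $j\notin\pi(F)$ implies $j\notin\pi(F|_U)$. If all admissible sets lie in $U$, these extensions are the same in both AFs.

(3) Let $I$ be the ideal extension, and let $E$ be the grounded or the ideal extension. By (F2), the grounded extension of $F^E$ is empty. By (F1), its ideal extension is $I\setminus E$, which is preferred in $F^E$ iff $I$ is preferred in $F$. The claim on preferred extensions follows from (F2).
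\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:blind}]
We use induction on $d\ge1$. Let $Q$ be the set of profiles of the AFs in $\cF^{(d-1)}$ that pass $t$. An AF in $\cF^{(d-1)}$ passes $t$ iff its profile is in $Q$. For $d=1$ this holds because there are no guards, and for $d>1$ it follows from the induction hypothesis. All reducts of $F\in\cF^{(d)}$ by conflict-free sets lie in $\cF^{(d-1)}$. We claim that $F$ has a non-empty $t$-extension exactly under the following conditions.
\[
\begin{array}{ll}
\text{head of }t&\text{condition}\\\hline
\cf,\ \na&Q\ne\emptyset\\
\stb&\text{never}\\
\gr&1\in\pi(F)\text{ and }\pi(F)\setminus\{1\}\in Q\\
\id&\pi(F)\cap\{1,2\}\ne\emptyset\text{ and }\pi(F)\cap\{3\}\in Q\\
\adm,\ \co,\ \pr,\ \sst&\pi(F)\ne\emptyset\text{ and }\emptyset\in Q
\end{array}
\]
The first two rows hold because $F$ is flexible. The next two follow from Lemma~\ref{lem:profile}(3).

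For the last row, let $E$ be a non-empty $t$-extension. Then $\pi(F)\neq\emptyset$. Choose $D\in\pr(F^E)$. By Lemma~\ref{lem:basic}(4), applied to each guard, $F^{E\cup D}$ passes $t$. The set $E\cup D$ is preferred in $F$ by (F1), so this reduct lies in $\cF^{(d-1)}$ and has empty profile. Hence $\emptyset\in Q$. Conversely, let $\pi(F)\ne\emptyset$ and $\emptyset\in Q$. Then any semi-stable extension is non-empty, is an extension of the head, and has a reduct that passes $t$.

Each condition depends on $F$ only through $\pi(F)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:embed}]
We first make all profiles reachable by conflict-free sets, and then turn these sets into naive ones.

\emph{Step 1.} If $K$ is non-empty, then
\begin{equation}\label{eq:arrow}
\pi(K\Rightarrow L)=\pi(K).
\end{equation}
Indeed, an admissible set that meets $L$ must attack $K$. It then meets $K$ and is not conflict-free. So Lemma~\ref{lem:profile}(2) applies.

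Let $\cG$ be the class of AFs $K$ that have, for every $q\subseteq\{1,2,3\}$, a possibly empty set $D\in\cf(K)$ with $\pi(K^D)=q$. Its members are non-empty. If $K\in\cG$, then $K\sqcup L\in\cG$, since we can add a preferred extension of $L$ to $D$. Also $(K\Rightarrow L)\in\cG$: for $D\neq\emptyset$ the reduct is $K^D$, and for $D=\emptyset$ we use \eqref{eq:arrow}. So Lemma~\ref{lem:robust}(1) applies to $\cG$.

Put $M_{-1}=X_3$ and, for $n\ge0$,
\[M_n=\bigsqcup_{q\subseteq\{1,2,3\}}\Delta(M_{n-1}\sqcup B_q).\]
No $M_n$ is dead. By Lemma~\ref{lem:robust}(2), each of the eight parts has empty profile, and so has $M_n$. A reduct of $M_n$ by a conflict-free set that meets the part with index $q$ has the form
\[\bigl((M_{n-1}\sqcup B_q)\Rightarrow L\bigr)\sqcup L'.\]
If the set lies within that part, the reduct has profile $q$ by \eqref{eq:arrow} and Lemma~\ref{lem:profile}(1). Hence $M_n\in\cG$ for all $n\ge0$. By induction and Lemma~\ref{lem:robust}(1), the displayed form gives $M_n\in\cG^{(n)}$. Thus $H=G\sqcup M_k$ lies in $\cG^{(k)}$, and $\pi(H)=\pi(G)$.

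\emph{Step 2.} A \emph{$j$-padding} of an AF $K$ arises by adding disjoint tournaments from $\cL^{(j)}$ as follows. For each argument $a$ of $K$ we add one tournament $T_a$, all of whose members are attacked by $a$. We also add at least one isolated tournament. There are no other new attacks. A $j$-padding is also a $j'$-padding for $j'\le j$. For $j\ge1$, a $j$-padding $K'$ of $K$ has three properties.

(i) \emph{$\pi(K')=\pi(K)$, and $K'$ has no stable extension.} Let $v$ lie in an added tournament $T$. It has an attacker $w$ in $T$. Each attacker of $w$ is a member of $T$ other than $v$, or is the argument $a$ with $T=T_a$. All of these are in conflict with $v$, so no admissible set contains $v$. Lemma~\ref{lem:profile}(2) gives the first claim. No admissible set meets or attacks an isolated tournament, which gives the second.

(ii) \emph{If $E\in\cf(K')$ and $D$ is the part of $E$ in $K$, then $(K')^E$ is a $(j-1)$-padding of $K^D$.} The tournaments $T_a$ with $a\in D$ disappear. Every other tournament contains at most one member of $E$, so it leaves a tournament in $\cL^{(j-1)}$. What remains of $T_a$ is isolated if $D$ attacks $a$. It is still attacked by $a$ if $a$ lies in $K^D$.

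(iii) \emph{Every $D\in\cf(K)$ is the part in $K$ of a non-empty naive set of $K'$.} Add to $D$ one member of each tournament other than the $T_a$ with $a\in D$. The result is non-empty and conflict-free, and no further member of a tournament can be added. An argument $a\notin D$ of $K$ cannot be added either, since it attacks the chosen member of $T_a$.

Let $F$ be a $(k+2)$-padding of $H$. Then $G$ is an unattacked part of $F$, and $\pi(F)=\pi(G)$ by (i). By (ii), at most $k$ successive reducts by conflict-free sets lead from $F$ to a $2$-padding $K'$ of some $K\in\cG$. By (i), $K'$ has no stable extension. Given $q$, choose $D\in\cf(K)$ with $\pi(K^D)=q$, and extend it to a naive set $N$ by (iii). By (ii) and (i), $(K')^N$ has profile $q$. So $K'$ is flexible, and $F\in\cF^{(k)}$.
\end{proof}

\section{Omitted Proofs of Section \ref{sec:princ}}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
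($\Leftarrow$) Let $E$ be a maximal $\sigma$-extension of $F$. By modularization, $F^E\in V(\sigma)\subseteq V(\tau)$.

($\Rightarrow$) Existence for $\sigma$ follows from $\vac_\sigma(\tau)\subseteq\sigma$. If $F\in V(\sigma)$, then the only possible extension is $\emptyset$. So $F=F^\emptyset\in V(\tau)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bases}]
(1) The intersection of an admissible set with an unattacked set is admissible. So an unattacked set $U$ meets all non-empty admissible sets iff it contains all initial sets, that is, iff it contains the core. Hence (D2) says that $G|_U\in V(\tau)$ implies $G\in V(\tau)$ whenever $U$ contains the core. Under (D1) it suffices to require this for the core itself. Indeed, $G|_U$ is a $\sigma$-reduct because $\emptyset\in\sigma(G|_U)$, and the core of $G$ is an unattacked part of it. Now apply Theorem~\ref{thm:crit}(1).

For classical $\sigma$ we have $\vac_\sigma(\tau)(O)=\{\emptyset\}$. So directionality, with $U=\emptyset$, implies existence. We use this in (2) and (3).

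(2) Existence gives $V(\sigma)\subseteq V(\tau)$ by Proposition~\ref{prop:exist}. Every $\sigma$-reduct is $\sigma$-vacuous by (F1) and (F2), so this inclusion gives $\vac_\sigma(\tau)=\sigma$. This semantics is directional by (F3).

(3) For $\stb$, existence fails on $X_3$. For $\sst$, existence forces $V_3\subseteq V(\tau)$, since $\emptyset$ is the only semi-stable extension of an AF in $V_3$. Then $\vac_\sst(\tau)=\sst$, which is not directional.

Suppose $\vac_\na(\tau)$ is directional, and consider the AF $a\to b$ with $U=\{a\}$. The naive set $\{b\}$ must be rejected, since $\emptyset$ is not naive in the restriction to $U$. So $(\{a\},\emptyset)\notin V(\tau)$, for every argument $a$. Then existence fails on $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $\sigma$ be the head of $t$. Let $Y$ be the AF with attacks $a\to b$, $b\to a$, $s\to b$ and $s\to s$. Its conflict-free sets are $\emptyset$, $\{a\}$ and $\{b\}$. The last two have dead reducts, and $\{a\}$ is ideal.

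\medskip\noindent
\emph{(Conflict-freeness, admissibility)} We have $t\subseteq\sigma\subseteq\cf$, and $t\subseteq\adm$ if the rank is at most $3$. Terms of rank $4$ accept $\{a\}$ in $X_3$.

\medskip\noindent
\emph{(Reinstatement)} Heads other than $\cf,\na,\adm$ select complete sets. If $E$ is conflict-free, the arguments outside $E$ that $E$ defends are exactly the arguments without attackers in $F^E$. So reinstatement holds iff every $\sigma$-reduct in $P(t)$ lies in $V_1$. For $\sigma\in\{\cf,\adm,\na\}$, every AF $G$ is a $\sigma$-reduct. For $\na$, use the naive set $\{a\}$ of $G\Rightarrow X_0$.

\medskip\noindent
\emph{(Single-status)} Terms of rank at least $3$ accept both $\{a\}$ and $\{b\}$ in $X_2$. Any other term is contained in $\gr$ or $\id$, and is single-status iff equality holds.

\medskip\noindent
\emph{(Abstention)} Terms of rank at most $2$ have at most one extension, so they satisfy the principle. For larger rank, abstention forces $\emptyset\in t(X_2)$. Then $\sigma\in\{\cf,\adm,\co\}$ and all guards have rank at most $2$. Assume this from now on.

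Let $\sigma\in\{\adm,\co\}$. The ideal extension $I$ is a $t$-extension, since $F^I\in V_2$. It is in conflict with no admissible set. So it neither contains an argument attacked by a $t$-extension nor attacks a member of one. Hence abstention holds.

Let $\sigma=\cf$. Without guards, $\emptyset$ witnesses abstention. If some guard has rank $2$, then $Y$ does not pass $t$ and $t(Y)=\{\{a\},\{b\}\}$, both by Lemma~\ref{lem:basic}(1). So abstention fails. It remains to consider the case that there are guards and all have rank $1$.

If one of them is tame, then $t=\cf[\gr]$. Every $t$-extension contains all arguments it defends, and hence contains the grounded extension. The grounded extension is itself a $t$-extension, so it witnesses abstention.

If none is tame, then $X_0\sqcup X_1$ passes $t$ by Proposition~\ref{prop:tame}(2). Extend $X_1$ by a path $x\to y\to z$, and let $z$ attack both arguments of $X_1$. The set $\{y\}$ has reduct $X_0\sqcup X_1$, and $\{x,z\}$ is stable. So both are $t$-extensions. The conflict-free sets that neither contain nor attack $y$ are $\emptyset$, $\{z\}$ and $\{a\}$. In each of their reducts the grounded extension is non-empty and stable. By Lemma~\ref{lem:basic}(1), none of these reducts passes $t$. So abstention fails.

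\medskip\noindent
\emph{(Context-freeness)} Let $t$ be context-free and not one of the guard-free terms $\cf,\na,\adm$. Then $t$ has a guard or selects complete sets, so no $t$-extension has reduct $X_0$. Let $E\in t(F)$. If $F^E$ contained an argument $b$ that does not attack itself, then $E$ would be a $t$-extension of $F|_{E\cup\{b\}}$ with reduct $X_0$. So $F^E$ is dead. Since $V(\cf)$ is the class of dead AFs, Lemma~\ref{lem:basic}(1) gives $t=\sigma[\cf]$.

A conflict-free set with a dead reduct is naive. Hence $\na[\cf]=\cf[\cf]$ and $\co[\cf]=\pr[\cf]=\adm[\cf]$; also $\stb[\cf]=\stb$. These identities appear in \cite{BT24}. The term $\id[\cf]$ is not context-free: it accepts $\{a\}$ in $Y$, but not after $s$ is deleted. For $\sst[\cf]$, extend $X_2$ by self-attackers $s,s'$ with $a\to s$ and $b\to s'$. Then $\{a\}$ is accepted, but it is no longer semi-stable after $s$ is deleted.

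Conversely, deleting arguments outside $E$ preserves that $E$ is conflict-free, naive, admissible or stable, and that its reduct is dead. This covers six of the listed semantics. Let $E\in\gr[\cf](F)$ and $E\subseteq S$. The set $E$ is built from $\emptyset$ by repeatedly adding defended arguments, and these steps remain valid in $F|_S$. So the grounded extension of $F|_S$ contains $E$. It equals $E$, because $E$ is naive.

\medskip\noindent
\emph{(Neglection of self-attackers)} Deleting self-attackers preserves the conflict-free and the naive sets, and commutes with reducts by such sets. By induction, pure terms satisfy the principle, as in \cite{BT24}.

Conversely, let $Z$ consist of one self-attacker. Neglection implies
\begin{equation}\label{eq:z}
t(F)=t(Z\Rightarrow F)\quad\text{for all }F.
\end{equation}
Since $(Z\Rightarrow X_0)=X_3$, equation \eqref{eq:z} forces rank $4$. For a term $u$ of rank $4$, let $u^\circ$ be the pure term obtained by deleting all guards of rank at most $3$, at every level. We claim that $u(Z\Rightarrow F)=u^\circ(F)$. The two AFs have the same conflict-free and naive sets $E$, and $(Z\Rightarrow F)^E=(Z\Rightarrow F^E)$. This reduct lies in $V_3$, so it is vacuous for all guards of rank at most $3$. Induction handles the guards of rank $4$, and the claim follows. So \eqref{eq:z} gives $t=t^\circ$.

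\medskip\noindent
\emph{(Separation property)} The semantics $\cf$ and $\na$ satisfy it, since their vacuous AFs are dead. Conversely, separation implies \eqref{eq:z}, so we may assume that $t$ is pure. Suppose it has a guard. Taking $U=A$ shows that $t(F)=t(O)=\{\emptyset\}$ for all $F\in V(t)$, so $t$ satisfies existence. The AF $C$ then excludes the head $\na$, and Proposition~\ref{prop:long} shows that $t$ is wide.

Let $G\in V(t)$. By Lemma~\ref{lem:robust}(2), a reduct of $\Delta(G\sqcup X_0)$ by a non-empty conflict-free set has the form $H=((G\sqcup X_0)\Rightarrow L)$. Separation gives $t(H)=t(X_0\Rightarrow L)$. In $X_0\Rightarrow L$, the set $\{a\}$ is naive and has an empty reduct, so this AF does not pass $t$. Hence $\emptyset\notin t(H)$, which means that $H$ does not pass $t$. Thus $\Delta(G\sqcup X_0)\in V(t)$.

Starting with $G_0=O$, the AFs $G_{n+1}=\Delta(G_n\sqcup X_0)$ are therefore all $t$-vacuous. By Lemma~\ref{lem:robust}, $G_n\in\cL^{(n)}$ for $n\ge1$. For large $n$ this contradicts Proposition~\ref{prop:long}.

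\medskip\noindent
\emph{(Wide terms)} Let $t$ be any wide term of depth $d$, and let $T\in\cL^{(d+1)}$ be a tournament. Pick $v$ in $T$ and $w$ in $T^{\{v\}}$. By Proposition~\ref{prop:long}, $\{v\}\in t(T)$ and $\{w\}\in t(T^{\{v\}})$, while $w$ attacks $v$. So $t$ violates meaningless reduct and modularization. If its head is $\cf$, then also $\emptyset\in t(T)$, so it violates I-maximality.

\medskip\noindent
For the remaining rows, let $t$ be $\na$-free.

\medskip\noindent
\emph{(Existence)} For rank at most $3$, use Proposition~\ref{prop:tame}. For the head $\cf$, use Proposition~\ref{prop:weak} and (F4) if $t$ is wide, and Proposition~\ref{prop:long} if it is not.

\medskip\noindent
\emph{(Meaningless reduct, I-maximality)} Both principles hold for $\gr,\id,\pr,\pr^w$ by (F1), (F2) and (F4), and both pass to smaller semantics. Suppose $t$ is contained in none of the four. By Proposition~\ref{prop:weak}, either $t$ is wide, which was treated above, or $\sigma\in\{\adm,\co\}$ and some $E\in t(F)$ is not preferred. In the second case, $F^E$ has a non-empty preferred extension $D$ by (F2). By Lemma~\ref{lem:basic}(4), $F^{E\cup D}$ passes $t$. So $D\in t(F^E)$ and $E\cup D\in t(F)$, and both principles fail.

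\medskip\noindent
\emph{(Modularization)} Wide terms violate it. Terms with head $\adm$ or $\co$ satisfy it by (F1) and \eqref{eq:red}. All other terms are contained in $\gr$, $\id$, $\pr$ or $\pr^w$. They satisfy meaningless reduct, which implies modularization.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ud}]
By Theorem~\ref{thm:ten}, the directional nested semantics that violate admissibility are
\[\ud\subseteq\vac_\cf(\id)\subseteq\vac_\cf(\gr)\subseteq\cf.\]
This proves the first claim. Since $\cf$ violates reinstatement, it also proves item 2. Item 3 follows in the same way from the abstention row of Table~\ref{tab}.

For item 1, take any term for $t$. It has rank $4$. Its head is not $\na$, because $\na$ violates reinstatement, and a term with head $\na$ and a guard has no extension on $C$. So the head is $\cf$, and the term is wide by existence and Proposition~\ref{prop:long}. The paragraph on wide terms in the preceding proof excludes modularization, meaningless reduct and I-maximality.

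The only non-admissible semantics in the rows for context-freeness, single-status and separation are $\cf$, $\na$ and $\cf[\cf]$. The first two violate reinstatement, and the third violates existence.

Finally, suppose $t$ neglects self-attackers. Then we may take the term to be pure, and it is again wide with head $\cf$. Let $d$ be its depth, and let $T\in\cL^{(d)}$. By Lemma~\ref{lem:robust}(1) and Proposition~\ref{prop:long}, $\emptyset\in t(T\sqcup X_0)$. This contradicts reinstatement.
\end{proof}

\end{document}
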